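\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{fullpage}
\usepackage[algosection,algoruled,noline]{algorithm2e}
\usepackage{hyperref}

\newcommand{\EXAMPLE}[1]{%
  \begin{center}\fbox{\begin{minipage}{0.95\textwidth}{\sffamily #1}\end{minipage}}\end{center}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\def\CC{\mathbb{C}}
\def\NN{\mathbb{N}}
\def\ZZ{\mathbb{Z}}
\def\Ec{\mathcal{E}}
\def\Gc{\mathcal{G}}
\def\Hc{\mathcal{H}}
\def\Yc{\mathcal{Y}}
\def\x{\mathbf{x}}
\def\kb{\mathbf{k}}
\def\ev{\mathbf{1}}

\title{Symmetric tensors of large order are determined\\ by a nearly linear number of entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many entries of a complex symmetric tensor, of dimension $n+1$ and
order $d$, must be read at positions fixed in advance in order to determine
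every decomposition with at most $r$ terms. The best sets of positions known
to us are hyperbolic crosses. Their size is of order $r\log^{n-1}r$ for fixed
$n$, and is not polynomial in $n$ and $r$.

We construct $O(nr\log^3 r\,\log(nr))$ positions that determine every sum of at
most $r$ powers of linear forms without zero coefficients, provided that $d$ is
large enough in terms of $n$ and $r$. No genericity or separation is assumed.
At least $(n+1)r$ positions are necessary, so the bound is optimal up to
logarithmic factors. The construction extends to generalized decompositions
with derivatives of bounded order.

For fixed $n$ and $d$ large enough, $O(r\log^4 r)$ entries distinguish all
tensors of rank at most $r$, with no condition on the coefficients. For linear
forms without zero coefficients and any $d>4nr$, we obtain the weaker bound
$O(nr^2\log(nr))$. These are uniqueness results, and we do not give an efficient
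reconstruction algorithm.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The entries of the symmetric tensor
$\sum_i\lambda_i(x_0+\zeta_{i,1}x_1+\cdots+\zeta_{i,n}x_n)^d$ are the numbers
$c_\alpha=\sum_i\lambda_i\zeta_i^\alpha$, for $\alpha\in\NN^n$ and
$|\alpha|\le d$. In Statistics they are the moments of a discrete measure. In
Signal Processing they are the samples of an exponential sum, or the Fourier
coefficients of a sum of point masses. In such applications each entry has to be
measured, and the positions $\alpha$ are often chosen before anything is known
about the points $\zeta_i$.

Brachat, Comon, Mourrain and Tsigaridas \cite{BCMT} extended Sylvester's
algorithm to any dimension. They recover the points from Hankel matrices indexed
by a monomial basis $B$ of the quotient algebra and by its shifts. Only part of
the tensor appears in these matrices, but which part is needed depends on the
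decomposition. Their paper ends by asking whether a decomposition can be found
when some entries are missing. We study how far the number of known entries can
be reduced, if a single set of positions has to serve for all decompositions
with at most $r$ terms.

Such a decomposition has $(n+1)r$ parameters. Cuyt and Lee \cite{CL} reach this
number of samples when a chosen projection separates the points, and add samples
adaptively when it does not. Symmetric tensors can also be completed under
incoherence assumptions \cite{SW}. If arbitrary linear combinations of entries
may be measured, then $O(nr)$ measurements suffice in all cases, by a generic
projection; see \cite{BJJM} for the corresponding theory of $k$-regular maps.

The known bounds are much larger when one asks for actual entries, at fixed
positions, and for all configurations of points. The multivariate Prony method
of \cite{KPRO} reads a full box; see also \cite{Mou}. Sauer \cite{Sauer} replaced
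boxes by sets built from the \emph{hyperbolic cross}
\[
  \Hc_N=\{\alpha\in\NN^n : (\alpha_1+1)\cdots(\alpha_n+1)\le N\}.
\]
Diederichs, Kolountzakis and Papageorgiou \cite{DKP} proved that, for fixed $n$,
a sum of $r$ complex point masses on the $n$-dimensional torus is determined by
$O(r\log^{n-1}r)$ predetermined Fourier coefficients. This is the order of
magnitude of $|\Hc_{2r}|$, and to our knowledge it is the best bound available.
Each variable costs one more logarithm. When $n$ grows, $|\Hc_{2r}|$ is at least
$\binom{n}{\lfloor\log_2 2r\rfloor}$, which is not polynomial in $n$ and $r$. No
set of monomials closed under division does better
(Proposition~\ref{prop:cross}).

Our goal is to show that this dependence on the dimension can be avoided. For
$n\ge1$ and $r\ge2$, we construct a set of
\[
  O\bigl(nr\log^3 r\,\log(nr)\bigr)
\]
positions, with an absolute implied constant, that determines every decomposition
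with at most $r$ points in $(\CC^*)^n$, as soon as $d\ge d_0(n,r)$
(Theorem~\ref{th:tensor}). This matches the lower bound $(n+1)r$ up to
logarithmic factors. It applies in particular to point masses on the torus. There
it improves the bound of \cite{DKP} for every fixed $n\ge6$, and it is nearly
linear in $n$ as well.

The construction also covers generalized decompositions with derivatives of
bounded order (Theorem~\ref{th:main}). Zero coordinates can be allowed at the
price of a factor $2^{n+1}$ (Theorem~\ref{th:all}), and no bound polynomial in
$n$ and $r$ holds in that case (Proposition~\ref{prop:zero}). Our proof gives no
useful bound on $d_0(n,r)$. For this reason we also show that $O(nr^2\log(nr))$
entries suffice for points in $(\CC^*)^n$ whenever $d>4nr$
(Theorem~\ref{th:poly}).

The natural approach is to choose the positions one at a time, so that each of
them lowers the dimension of the variety of decompositions not yet detected.
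Dimension arguments of this kind are standard in identity testing \cite{HS}.
Here the argument fails because of roots of unity: a sum of $N$ evaluations may
vanish on all but a fraction $1/N$ of the monomials. We therefore treat roots of
unity first, by an analytic method. A Galois conjugation moves such points apart,
and one can then use Maurey's sampling argument, as in the work of Rudelson and
Vershynin, Bourgain, and Haviv and Regev on Fourier matrices \cite{RV,Bou,HR}. We
then move the positions so obtained along arithmetic progressions, a device
familiar from the Skolem--Mahler--Lech theorem \cite{Lech}. The main point is
that one pass through these positions \emph{halves} the dimension of every
remaining family.

Section~\ref{sec:form} states the problem for tensors and for linear forms, and
gives the lower bounds. Section~\ref{sec:torsion} deals with roots of unity, and
Section~\ref{sec:families} with algebraic families of linear forms. In
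Section~\ref{sec:algo} we describe the selection of the entries, prove the main
theorems and give examples. Tensors of polynomial order are treated in the
appendix.

\subsection{The binary case}

The statement that we extend is the uniqueness part of the methods of Prony and
Sylvester.

\begin{theorem}[Prony, Sylvester]
Let $d\ge 2r-1$. A binary form $\sum_{i=1}^{r}\lambda_i(x_0+\zeta_ix_1)^d$ is
determined, among the forms of this type, by its entries $c_0,\dots,c_{2r-1}$.
\end{theorem}

Indeed, the difference of two such forms involves at most $2r$ distinct points,
and the corresponding Vandermonde matrix has full rank. Thus for $n=1$ the number
of entries needed is exactly the number of parameters.

\subsection{Notation and preliminaries}

We work over $\CC$. Throughout, $n\ge1$ and $r,N\ge2$ are integers, $\log$ is
the natural logarithm, and the constants in $O(\cdot)$ are absolute unless we say
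that $n$ is fixed. Let $R=\CC[x_1,\dots,x_n]$. For a linear form
$\Lambda\in R^*$ we write $\Lambda(\alpha)$ for $\Lambda(\x^\alpha)$. The
evaluation at a point $\zeta$ is denoted by $\ev_\zeta$.

Let $T=(\CC^*)^n$, a group under coordinatewise multiplication. Its
\emph{torsion points} are those whose coordinates are all roots of unity. A
\emph{staircase} is a subset of $\NN^n$ that contains, with each element, all the
elements that are coordinatewise smaller.

Fix an integer $e\ge0$. Let $P$ be the space of polynomials of degree at most $e$
in $n$ variables, and put
\[
  M=\dim P=\binom{n+e}{e},\qquad D=n+M .
\]
We denote by $\Ec_N^e$ the set of linear forms
\begin{equation}\label{eq:exp}
  \Lambda(\alpha)=\sum_{i=1}^{t}p_i(\alpha)\,\zeta_i^\alpha,
  \qquad t\le N,\quad p_i\in P,\quad \zeta_i\in T .
\end{equation}
For $\zeta\in T$, the value of $\partial^\beta\x^\alpha$ at $\zeta$ is
$\zeta^{\alpha-\beta}$ times a product of falling factorials in $\alpha$. Hence
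the forms \eqref{eq:exp} are exactly the sums
$\sum_i\ev_{\zeta_i}\circ\tilde p_i(\partial)$ with $\deg\tilde p_i\le e$, which
appear in the generalized decompositions of \cite{BCMT}. By Hermite
interpolation, \eqref{eq:exp} does not vanish identically on $\NN^n$ if the
$\zeta_i$ are distinct and some $p_i$ is nonzero. Ordinary decompositions
correspond to $e=0$. In this case $D=n+1$, and we write $\Ec_N$ for $\Ec_N^0$.

\section{Problem formulations}\label{sec:form}

We give two formulations of the problem, and then the lower bounds.

\subsection{Tensors with missing entries}

A symmetric tensor of order $d$ and dimension $n+1$ is identified with the form
\[
  f=\sum_{|\alpha|\le d}\frac{d!}{(d-|\alpha|)!\,\alpha!}\;c_\alpha\,
  x_0^{d-|\alpha|}\x^\alpha .
\]
The $c_\alpha$ are its \emph{entries}. A \emph{term} is a form
$\lambda\,\kb(\x)^d$ with $\kb(\x)=k_0x_0+\cdots+k_nx_n$. Its entries are
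$\lambda k_0^{d-|\alpha|}k_1^{\alpha_1}\cdots k_n^{\alpha_n}$. The \emph{rank} of
$f$ is the least number of terms with sum $f$. A decomposition whose linear forms
have no zero coefficient can be written
\begin{equation}\label{eq:dec}
  f=\sum_{i=1}^t\lambda_i\,(x_0+\zeta_{i,1}x_1+\cdots+\zeta_{i,n}x_n)^d,
  \qquad \lambda_i\ne0,\quad \zeta_i\in T\text{ distinct}.
\end{equation}

\begin{definition}\label{def:det}
A set $\Omega\subset\{\alpha\in\NN^n:|\alpha|\le d\}$ is $r$-determining in order
$d$ if the following holds for every decomposition \eqref{eq:dec} with $t\le r$:
any sum of at most $t$ terms that has the same entries as $f$ on $\Omega$
consists of the $t$ terms of \eqref{eq:dec}.
\end{definition}

The competing terms are allowed to have zero coefficients. Thus $f$ is the unique
completion of minimal rank of its entries on $\Omega$, its rank is $t$, and its
minimal decomposition is unique.

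\subsection{Detection using duality}

\begin{definition}
A set $\Omega\subset\NN^n$ detects $\Ec_N^e$ if no nonzero $\Lambda\in\Ec_N^e$
vanishes on all of $\Omega$.
\end{definition}

The differences of two elements of $\Ec_r^e$ are exactly the elements of
$\Ec_{2r}^e$. Hence $\Omega$ detects $\Ec_{2r}^e$ if and only if restriction to
$\Omega$ is injective on $\Ec_r^e$.

\begin{proposition}\label{prop:dual}
An $r$-determining set detects $\Ec_{2r}$. Conversely, if a finite set $\Omega$
detects $\Ec_{2r}$, then $\Omega^+=\Omega+(1,\dots,1)$ detects $\Ec_{2r}$ and is
$r$-determining in every order $d>n+\max_{\alpha\in\Omega}|\alpha|$.
\end{proposition}
\begin{proof}
Suppose that two elements of $\Ec_r$ agree on an $r$-determining set.
Definition~\ref{def:det}, applied to one with the larger number of points, shows
that they are equal.

Conversely, translating $\alpha$ by $(1,\dots,1)$ multiplies each weight by a
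nonzero number, so $\Omega^+$ detects $\Ec_{2r}$. For $\alpha\in\Omega^+$, the
exponents $d-|\alpha|,\alpha_1,\dots,\alpha_n$ are all positive. A term with a
zero coefficient therefore contributes nothing to the entries on $\Omega^+$.
Consider a sum of at most $t$ terms that agrees with \eqref{eq:dec} on
$\Omega^+$. Its terms without zero coefficients define an element of $\Ec_r$,
which must be $\sum_i\lambda_i\ev_{\zeta_i}$. Evaluations at distinct points are
linearly independent, so each of the $t$ points $\zeta_i$ occurs in the sum. As
there are at most $t$ terms, they are those of \eqref{eq:dec}.
\end{proof}

\subsection{Lower bounds}

For $1\le t\le N$, let
\[
  U_t=\{(p_i,\zeta_i)_{1\le i\le t} : p_i\in P\setminus\{0\},\
  \zeta_i\in T\text{ distinct}\}.
\]
This is an irreducible variety of dimension $Dt$. A point $y\in U_t$ defines a
linear form $\Lambda_y$ by \eqref{eq:exp}. The nonzero elements of $\Ec_N^e$ are
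exactly these $\Lambda_y$, and $\Lambda_y$ determines $y$ up to a permutation of
the indices.

\begin{proposition}\label{prop:count}
If $\Omega$ detects $\Ec_{2r}^e$, then $|\Omega|\ge Dr$.
\end{proposition}
\begin{proof}
We may assume that $\Omega$ is finite. The morphism $U_r\to\CC^\Omega$ given by
$y\mapsto(\Lambda_y(\alpha))_{\alpha\in\Omega}$ has finite fibers.
\end{proof}

The next result explains the role of the hyperbolic cross. Its first part is a
variant of the universal interpolation results of \cite{Sauer}.

\begin{proposition}\label{prop:cross}
\leavevmode
\begin{enumerate}
\item A staircase detects $\Ec_N$ if and only if it contains $\Hc_N$.
\item Suppose that $\Omega$ detects $\Ec_N$ and that $|\beta|\le d$ for all
$\beta\in\Omega$. Then $d\ge N-1$. If moreover $d\le n$, then
$|\Omega|\ge(n/d)^{\lfloor\log_2N\rfloor}$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Lambda\in\Ec_N$ be nonzero. The standard monomials of the ideal of its
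points, for any monomial order, form a staircase $B$ with $|B|\le N$. They span
the quotient algebra, so $\Lambda(\alpha)\ne0$ for some $\alpha\in B$. All the
divisors of $\x^\alpha$ are standard, hence $\alpha\in\Hc_N$. Thus $\Hc_N$
detects $\Ec_N$.

Conversely, let $\alpha\in\Hc_N$. In the variable $x_l$, take the divided
difference of order $\alpha_l$ at the nodes $1,\dots,\alpha_l+1$. The tensor
product of these functionals is an element $\Lambda$ of $\Ec_N$. It satisfies
$\Lambda(\alpha)=1$, and $\Lambda(\beta)=0$ unless $\beta\ge\alpha$
coordinatewise. So any detecting set contains some $\beta\ge\alpha$, which
completes the proof of (1).

For (2), the choice $\alpha=(N-1,0,\dots,0)$ gives $d\ge N-1$. Let
$s=\lfloor\log_2N\rfloor$, so that $s\le d\le n$. The $\binom ns$ vectors with
$s$ coordinates equal to $1$ and the others zero lie in $\Hc_N$. Each
$\beta\in\Omega$ dominates at most $\binom ds$ of them. Hence
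$|\Omega|\ge\binom ns/\binom ds\ge(n/d)^s$.
\end{proof}

When $B$ is a staircase, the entries of the Hankel matrices indexed by $B$ and by
its shifts also form a staircase. By (1), any fixed collection of such matrices
that determines all the elements of $\Ec_r$ involves at least $|\Hc_{2r}|$
entries. By (2), a bound polynomial in $n$ and $r$ is possible only if the order
grows with $n$. Such a bound also requires a condition on the coefficients.

\begin{proposition}\label{prop:zero}
Let $d\ge\log_2 2r$. If the entries on $\Omega$ distinguish all the forms of
degree $d$ and rank at most $r$, then
$|\Omega|\ge\sum_{s\le\log_2 2r}\binom ns$.
\end{proposition}
\begin{proof}
Let $S\subset\{1,\dots,n\}$ with $2^{|S|}\le 2r$. The form
\[
  \sum_{S'\subset S}(-1)^{|S\setminus S'|}\Bigl(x_0+\sum_{l\in S'}x_l\Bigr)^d
\]
is a difference of two forms of rank at most $r$. Its entry $c_\alpha$ is $1$ if
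$\{l:\alpha_l>0\}=S$, and $0$ otherwise. It is nonzero because $d\ge|S|$. Hence
$\Omega$ contains an exponent with support $S$.
\end{proof}

\section{Linear forms supported at roots of unity}\label{sec:torsion}

In this section we find one list of exponents that works for all torsion points,
whatever their orders. We put
\begin{gather*}
  h=64N^5,\qquad Q=\{0,\dots,h-1\}^n,\qquad q=64\,nhN,\qquad
  \ell=\lfloor\log_2(4N)\rfloor+1,\\
  m_0=2^{17}(n+1)\,N\ell\,\log(640\,\ell N)\,\log q .
\end{gather*}
Thus $m_0=O(nN\log^2N\,\log(nN))$. We denote by $\mu$ the uniform probability
measure on $Q$, and by $\|\cdot\|$ the Euclidean norm.

Distinct torsion points can be arbitrarily close to each other. After a suitable
conjugation, however, their evaluations are almost orthogonal on $Q$.

\begin{proposition}\label{prop:galois}
Let $\tau_1,\dots,\tau_t$ be distinct torsion points of $T$, with $t\le N$. The
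field generated by their coordinates has an automorphism $\sigma$ such that
\[
  \int_Q\Bigl|\sum_{i=1}^t\lambda_i\,\sigma(\tau_i)^\alpha\Bigr|^2d\mu(\alpha)
  \ \ge\ \tfrac12\|\lambda\|^2\qquad\text{for all }\lambda\in\CC^t .
\]
\end{proposition}
\begin{proof}
Let $\varepsilon=1/(64N^4)$. Call a number $\exp(2\pi\mathrm{i}\theta)$
\emph{close to $1$} if the distance from $\theta$ to $\ZZ$ is less than
$\varepsilon$. Choose $\sigma$ uniformly in the Galois group of the field, which
is cyclotomic. Let $\omega$ be a root of unity of order $u\ge2$ in this field.
Then $\sigma(\omega)$ is uniform among the $\varphi(u)$ primitive $u$-th roots of
unity. If $u\le1/\varepsilon$, none of them is close to $1$.

Suppose that $u>1/\varepsilon$, and let $w$ be the number of distinct primes
dividing $u$. By inclusion and exclusion, at most $\varepsilon\varphi(u)+2^w$
integers in $[1,\varepsilon u]$ are prime to $u$. Moreover
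\[
  \frac{2^w\sqrt u}{\varphi(u)}\le\prod_{p\mid u}\frac{2\sqrt p}{p-1}
  \le\sqrt{30}<6,
\]
since the factors with $p\ge7$ are less than $1$. So the probability that
$\sigma(\omega)$ is close to $1$ is at most
$2\varepsilon+12/\sqrt u\le14\sqrt\varepsilon=7/(4N^2)$.

For each pair $i<i'$, choose a coordinate of $\tau_i/\tau_{i'}$ different from
$1$. There are fewer than $N^2/2$ pairs. Hence some $\sigma$ sends none of the
chosen coordinates close to $1$.

Consider the Gram matrix of the functions $\sigma(\tau_i)^\alpha$ in $L^2(\mu)$.
Its diagonal entries are $1$. An off-diagonal entry is a product of $n$ averages
$h^{-1}\sum_{j<h}\omega^j$, where $\omega$ runs over the coordinates of
$\sigma(\tau_i/\tau_{i'})$. Each average has modulus at most $1$, and the one for
the chosen coordinate has modulus at most $1/(2h\varepsilon)=1/(2N)$. By
Gershgorin's theorem, all the eigenvalues are at least $1/2$.
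\end{proof}

We now replace $Q$ by a sample. The following proposition is a weak, one-sided
form of the restricted isometry property, for frequencies that need not lie on a
grid. The method is that of \cite{RV,Bou,HR}, and we give the proof in full.

\begin{proposition}\label{prop:sample}
For every integer $m\ge m_0$ there are $a_1,\dots,a_m\in Q$ with the following
property. Let $\Lambda(\alpha)=\sum_{i=1}^t\lambda_i\zeta_i^\alpha$, where
$t\le N$, $\|\lambda\|=1$, and all the coordinates of the $\zeta_i$ have modulus
$1$. If $\int_Q|\Lambda|^2d\mu\ge1/2$, then
\[
  \frac1m\sum_{j=1}^m|\Lambda(a_j)|^2\ \ge\ \frac1{2^{10}\ell}.
\]
\end{proposition}
\begin{proof}
We use the $\ell$ levels $\kappa=2^{i}/4$, for $0\le i<\ell$. They lie in
$[1/4,N]$, and the intervals $[\kappa,2\kappa)$ cover $[1/4,N]$. For each level,
put
\[
  \delta_\kappa=\frac1{8\ell\kappa},\qquad
  s_\kappa=\Bigl\lceil\frac{256N}{\kappa}\log(640\,\ell N)\Bigr\rceil
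  \le\frac{257N}{\kappa}\log(640\,\ell N).
\]

\emph{Choice of the sample.} Call \emph{atom} a function
$\alpha\mapsto\omega_0\omega_1^{\alpha_1}\cdots\omega_n^{\alpha_n}$ in which
$\omega_0,\dots,\omega_n$ are $q$-th roots of unity. Let $\Gc_\kappa$ be the set
of functions equal to $\sqrt N$ times an average of $s_\kappa$ atoms, with
repetitions allowed. Then $|\Gc_\kappa|\le q^{(n+1)s_\kappa}$. For
$g\in\Gc_\kappa$, let
\[
  S_{\kappa,g}=\{\alpha\in Q:|g(\alpha)|\ge\sqrt\kappa/2\}.
\]
Draw $a_1,\dots,a_m$ independently from $\mu$, and let $\nu$ be their empirical
probability measure. If $\mu(S_{\kappa,g})\ge\delta_\kappa/2$, Chernoff's bound
shows that $\nu(S_{\kappa,g})<\delta_\kappa/4$ has probability at most
\[
  \exp(-m\delta_\kappa/16)=\exp\bigl(-m/(128\,\ell\kappa)\bigr)
  \le q^{-2(n+1)s_\kappa},
\]
where we used $m\ge m_0$. The sum of these bounds over all $\kappa$ and $g$ is at
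most $\ell/q<1$. We can therefore fix a sample such that, for all $\kappa$ and
all $g\in\Gc_\kappa$,
\begin{equation}\label{eq:net}
  \mu(S_{\kappa,g})\ge\delta_\kappa/2\quad\Longrightarrow\quad
  \nu(S_{\kappa,g})\ge\delta_\kappa/4 .
\end{equation}

\emph{Choice of a level.} Let $\Lambda$ be as in the statement. We have
$|\Lambda|\le\sum_i|\lambda_i|\le\sqrt N$, and so
\[
  \tfrac12\le\int_Q|\Lambda|^2d\mu\le
  \tfrac14+\sum_\kappa2\kappa\;\mu\bigl(|\Lambda|^2\ge\kappa\bigr).
\]
Hence some level satisfies $\mu(|\Lambda|^2\ge\kappa)\ge\delta_\kappa$. We fix it
and write $\delta=\delta_\kappa$, $s=s_\kappa$.

\emph{Approximation.} Define a random function $\psi$ as follows. For each $i$
with $\lambda_i\neq0$, it equals $(\lambda_i/|\lambda_i|)\zeta_i^\alpha$ with
probability $|\lambda_i|/\sqrt N$. The remaining probability is shared equally
between the constants $1$ and $-1$. Then $|\psi|=1$, and the expectation of
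$\sqrt N\psi$ is $\Lambda$. Let $g_0$ be $\sqrt N$ times the average of $s$
independent copies of $\psi$. By Hoeffding's inequality for the real and
imaginary parts, for each $\alpha$,
\[
  \Pr\bigl(|g_0(\alpha)-\Lambda(\alpha)|>\sqrt\kappa/8\bigr)
  \le4\exp\Bigl(-\frac{s\kappa}{256N}\Bigr)
  \le\frac1{160\,\ell N}\le\frac\delta{20}.
\]
In each copy of $\psi$, round the constant factor and the $n$ coordinates to
nearest $q$-th roots of unity. On $Q$ this changes $\psi$ by at most
$(1+|\alpha|)\pi/q\le\pi/(64N)$. We obtain a random $g\in\Gc_\kappa$ with
$|g-g_0|\le1/16\le\sqrt\kappa/8$ on $Q$.

Let $E=\{\alpha\in Q:|g(\alpha)-\Lambda(\alpha)|>\sqrt\kappa/4\}$. The
expectation of $\mu(E)+\nu(E)$ is at most $\delta/10$. We fix a $g$ for which
$\mu(E)+\nu(E)\le\delta/10$.

\emph{Conclusion.} The set $S_{\kappa,g}$ contains
$\{|\Lambda|^2\ge\kappa\}\setminus E$, so $\mu(S_{\kappa,g})\ge\delta/2$. By
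\eqref{eq:net},
\[
  \nu(S_{\kappa,g}\setminus E)\ge\delta/4-\delta/10\ge\delta/8 .
\]
On $S_{\kappa,g}\setminus E$ we have $|\Lambda|\ge\sqrt\kappa/4$. Therefore
$\int|\Lambda|^2d\nu\ge\kappa\delta/128=1/(2^{10}\ell)$.
\end{proof}

What we need later is a consequence about ranks, since ranks are invariant under
conjugation. We obtain it by the Hilbert--Schmidt argument of Donoho and Stark
\cite{DS}.

\begin{theorem}\label{th:torsion}
Let $a_1,\dots,a_m$ be given by Proposition~\ref{prop:sample}. Let
$\tau_1,\dots,\tau_t$ be distinct torsion points of $T$, with $t\le N$, and let
$J\subset\{1,\dots,m\}$. Then
\[
  \dim\Bigl\{\lambda\in\CC^t:\sum_{i=1}^t\lambda_i\tau_i^{a_j}=0
  \text{ for all }j\notin J\Bigr\}\ \le\ \frac{2^{10}\,\ell\,t\,|J|}{m}.
\]
\end{theorem}
\begin{proof}
The dimension on the left is $t$ minus the rank of the matrix
$(\tau_i^{a_j})_{j\notin J,\,i\le t}$. A field automorphism does not change this
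rank. We may therefore replace the $\tau_i$ by the conjugates given by
Proposition~\ref{prop:galois}. By Proposition~\ref{prop:sample}, the $m\times t$
matrix $A=(\tau_i^{a_j})$ then satisfies
$\|A\lambda\|^2\ge m\|\lambda\|^2/(2^{10}\ell)$ for all $\lambda$.

Let $v_1,\dots,v_s$ be an orthonormal basis of the space in the statement. The
vectors $Av_k$ are supported on $J$, and each row of $A$ has squared norm $t$. By
Bessel's inequality,
\[
  \frac{sm}{2^{10}\ell}\le\sum_{k=1}^s\|Av_k\|^2
  =\sum_{j\in J}\sum_{k=1}^s|(Av_k)_j|^2\le t\,|J|. \qedhere
\]
\end{proof}

\section{Families of linear forms}\label{sec:families}

We return to arbitrary points of $T$. From now on we put
\begin{equation}\label{eq:m}
  m=\max\bigl(\lceil m_0\rceil,\ 2^{11}\ell DN\bigr),
\end{equation}
and we fix $a_1,\dots,a_m$ as in Proposition~\ref{prop:sample}. A \emph{family}
is a nonempty irreducible closed subvariety $Y$ of one of $U_1,\dots,U_N$.

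\begin{definition}
Let $Y\subset U_t$ be a family. Two indices $i,i'\le t$ are in the same class of
$Y$ if $\zeta_i/\zeta_{i'}$ is constant on $Y$ and equal to a torsion point. For
a class $C$ and $a\in\NN^n$, we consider the regular map
\[
  F_{C,a}:Y\longrightarrow P,\qquad y\longmapsto\sum_{i\in C}\zeta_i^a\,p_i .
\]
We say that $a$ is visible on $Y$ if, for some class $C$, the map $F_{C,a}$ is
not identically zero. We denote by $J(Y)$ the set of $j\le m$ such that $a_j$ is
visible on $Y$.
\end{definition}

\begin{proposition}\label{prop:mono}
Let $Y'\subset Y$ be families. If $a$ is visible on $Y'$, then it is visible on
$Y$.
\end{proposition}
\begin{proof}
Each class $C'$ of $Y'$ is a union of classes $C$ of $Y$, and $F_{C',a}$ is the
restriction to $Y'$ of the sum of the corresponding maps $F_{C,a}$.
\end{proof}

The function $y\mapsto\Lambda_y(a)$ may vanish on $Y$ even though $a$ is visible,
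for instance because different classes cancel. We can remove this cancellation by
moving $a$, and we can do so for finitely many families at once.

\begin{proposition}\label{prop:lift}
Let $\Yc$ be a finite set of families and let $a\in\NN^n$. There is an
$\alpha\in\NN^n$ with the following property: for every $Y\in\Yc$ on which $a$ is
visible, the function $y\mapsto\Lambda_y(\alpha)$ is not identically zero on $Y$.
\end{proposition}
\begin{proof}
We may assume that $a$ is visible on every $Y\in\Yc$. If $i,i'$ are in different
classes of $Y$ and $\tau$ is a torsion point, the equation
$\zeta_i/\zeta_{i'}=\tau$ defines a proper closed subset of $Y$. An irreducible
complex variety is not a countable union of proper closed subsets. So we can
choose a point $y(Y)\in Y$ at which some $F_{C,a}$ is nonzero, and at which no
ratio between different classes is a torsion point.

Let $\Gamma\subset T$ be the subgroup generated by all the points $\zeta_i$ of
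all the $y(Y)$. It is finitely generated. Let $L$ be the order of its torsion
subgroup. Then $\Gamma'=\{\gamma^L:\gamma\in\Gamma\}$ is a free abelian group of
finite rank. At the point $y(Y)$, we have $\zeta_i^L=\zeta_{i'}^L$ exactly when
$i$ and $i'$ are in the same class $C$. Call this common value $\gamma_C$, and
let $P_C=F_{C,a}(y(Y))\in P$. For $\beta\in\NN^n$,
\[
  \Lambda_{y(Y)}(a+L\beta)=\sum_C P_C(a+L\beta)\,\gamma_C^{\,\beta}.
\]

Consider the group ring of $\Gamma'$ with coefficients in $\CC[z_1,\dots,z_n]$,
and its element
\[
  G_Y=\sum_C P_C(a+Lz)\,[\gamma_C].
\]
This element is nonzero, because the $\gamma_C$ are distinct and some $P_C$ is
nonzero. The group ring is a ring of Laurent polynomials over
$\CC[z_1,\dots,z_n]$, hence a domain. So $G=\prod_{Y\in\Yc}G_Y$ is nonzero.

For $\beta\in\NN^n$, the substitution $z\mapsto\beta$,
$[\gamma]\mapsto\gamma^\beta$ is a ring homomorphism to $\CC$. The image of $G$,
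as a function of $\beta$, is a sum of the form \eqref{eq:exp}, with more terms
and higher degrees, in which the points are distinct and some coefficient is
nonzero. It is therefore nonzero at some $\beta\in\NN^n$. For this $\beta$ every
factor $\Lambda_{y(Y)}(a+L\beta)$ is nonzero, and we take $\alpha=a+L\beta$.
\end{proof}

Thus each visible exponent can be used to lower the dimension of a family. A
family with large classes may have very few visible exponents. The next theorem
shows that its dimension is then small as well.

\begin{theorem}\label{th:dim}
Every family $Y$ satisfies $\max(D,\dim Y)\le|J(Y)|/2$.
\end{theorem}
\begin{proof}
Write $J=J(Y)$. In each class $C$, choose an index $i_C$. On $Y$ we have
$\zeta_i=\tau_i\zeta_{i_C}$ for $i\in C$, where the $\tau_i$ are fixed torsion
points, distinct within the class. Let
\[
  V_C=\Bigl\{\lambda\in\CC^C:\sum_{i\in C}\lambda_i\tau_i^{a_j}=0
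  \text{ for all }j\notin J\Bigr\},\qquad s_C=\dim V_C .
\]
For $j\notin J$, the map
$F_{C,a_j}=\zeta_{i_C}^{a_j}\sum_{i\in C}\tau_i^{a_j}p_i$ vanishes on $Y$. Hence
$(p_i)_{i\in C}\in V_C\otimes P$ at every point of $Y$. The $p_i$ are nonzero, so
$s_C\ge1$.

A point of $Y$ is determined by the points $\zeta_{i_C}\in T$ and the vectors
$(p_i)_{i\in C}\in V_C\otimes P$. It follows that
\[
  \dim Y\le\sum_C(n+Ms_C)\le D\sum_Cs_C .
\]
We also have $D\le D\sum_Cs_C$. Finally, by Theorem~\ref{th:torsion} and
\eqref{eq:m},
\[
  D\sum_Cs_C\le\frac{2^{10}\ell D\,|J|}{m}\sum_C|C|
  \le\frac{2^{10}\ell DN}{m}\,|J|\le\frac{|J|}2. \qedhere
\]
\end{proof}

\section{Selection of the entries}\label{sec:algo}

The construction runs through the list $a_1,\dots,a_m$ several times. It keeps a
finite set $\Yc$ of families that covers the linear forms not yet detected.

\begin{algorithm}[ht]
\caption{\textsc{Selection of the entries}}\label{algo}
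\KwIn{The integers $n$, $N$, $e$, and the exponents $a_1,\dots,a_m$ of
Section~\ref{sec:families}.}
\KwOut{A set $\Omega\subset\NN^n$ that detects $\Ec_N^e$.}
\begin{itemize}
\item[--] Put $\Omega:=\emptyset$ and $\Yc:=\{U_1,\dots,U_N\}$.
\item[--] Perform $k=\lfloor\log_2N\rfloor+1$ rounds. In each round, for
$j=1,\dots,m$:
  \begin{enumerate}
  \item Apply Proposition~\ref{prop:lift} to $\Yc$ and $a_j$, and add the
  resulting $\alpha$ to $\Omega$.
  \item Replace each $Y\in\Yc$ by the irreducible components of
  $\{y\in Y:\Lambda_y(\alpha)=0\}$.
  \end{enumerate}
\end{itemize}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $n\ge1$, $N\ge2$, $e\ge0$ and $D=n+\binom{n+e}e$. The set $\Omega$ built by
Algorithm~\ref{algo} detects $\Ec_N^e$, and
\[
  |\Omega|=O\bigl(DN\log^3N\,\log(nN)\bigr).
\]
Consequently, for $r\ge2$, the least number of fixed moments that distinguish all
the elements of $\Ec_r^e$ is at least $Dr$ and at most
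$O(Dr\log^3r\,\log(nr))$.
\end{theorem}
\begin{proof}
We have $|\Omega|\le km$, and the size estimate follows from \eqref{eq:m}.

Suppose that $\Lambda_y$ vanishes on $\Omega$ for some $y\in U_t$. Start from the
family $U_t$, and at each execution of step (2) choose a component of the current
family that contains $y$. This gives a decreasing chain of families. Let $Y_\rho$
be the family reached after $\rho$ rounds, so that $Y_0=U_t$ and
$\dim Y_0\le DN$.

Let $1\le\rho\le k$ and $j\in J(Y_\rho)$. The family that is current when $a_j$
is treated in round $\rho$ contains $Y_\rho$. By Proposition~\ref{prop:mono},
$a_j$ is visible on it. By the choice of $\alpha$, step (2) replaces it by a
proper closed subvariety, and the dimension drops. So the dimension drops at
least $|J(Y_\rho)|$ times during round $\rho$, which gives
$|J(Y_\rho)|\le\dim Y_{\rho-1}$. By Theorem~\ref{th:dim},
\[
  \max(D,\dim Y_\rho)\le\tfrac12\dim Y_{\rho-1}.
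\]
After $k$ rounds we obtain $D\le2^{-k}DN<D$, a contradiction.

For the last assertion, take $N=2r$ and use Proposition~\ref{prop:count}.
\end{proof}

The logarithms are needed in this proof only because of roots of unity. Suppose
that no ratio of two points of $y$ is a torsion point. Then every family
containing $y$ has classes of size one, every exponent is visible on it, and the
first $DN+1$ steps already detect $\Lambda_y$. For example, $2(n+1)r+1$ moments
distinguish the elements of $\Ec_r$ whose points have positive real coordinates.

We now come back to tensors.

\begin{theorem}\label{th:tensor}
For all $n\ge1$ and $r\ge2$, there are an integer $d_0(n,r)$ and a set of
$O(nr\log^3r\,\log(nr))$ positions that is $r$-determining in every order
$d\ge d_0(n,r)$. In any order, an $r$-determining set has at least $(n+1)r$
elements, and an $r$-determining staircase contains $\Hc_{2r}$.
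\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:main} with $e=0$ and $N=2r$, and then
Proposition~\ref{prop:dual}. The lower bounds follow from
Propositions~\ref{prop:dual}, \ref{prop:count} and~\ref{prop:cross}.
\end{proof}

\begin{theorem}\label{th:all}
Let $n\ge1$ and $r\ge2$, and let $d$ be large enough in terms of $n$ and $r$.
There is a set of $O(2^n\,nr\log^3r\,\log(nr))$ positions on which any two
distinct forms of degree $d$ and rank at most $r$ differ.
\end{theorem}
\begin{proof}
We index the entries by the monomials of degree $d$ in $x_0,\dots,x_n$. For each
nonempty $S\subset\{0,\dots,n\}$, we select monomials that involve exactly the
variables in $S$. If $S=\{l\}$, we select $x_l^d$. Otherwise we take the set
$\Omega^+$ given by Theorem~\ref{th:main} and Proposition~\ref{prop:dual}, with
$e=0$ and $N=2r$, in $|S|-1$ of these variables. We homogenize it to degree $d$
with the remaining variable of $S$, whose exponent is positive when $d$ is large.
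The total number of monomials selected is as stated.

Let $f\ne g$ have rank at most $r$. Write $f-g$ as a sum of at most $2r$ nonzero
terms $\lambda_i\kb_i(\x)^d$, with pairwise non-proportional $\kb_i$. Let $S$ be
maximal for inclusion among the supports of the vectors $\kb_i$. A term
contributes to an entry selected for $S$ only if its support contains $S$, and
therefore equals $S$. If $|S|=1$, there is exactly one such term, and the
selected entry is nonzero. Otherwise these terms define a nonzero element of
$\Ec_{2r}$ in $|S|-1$ variables, which is detected by $\Omega^+$.
\end{proof}

\subsection{First example}

This example shows why the positions cannot be chosen by a dimension count alone.

\EXAMPLE{Let $G\subset T$ be a subgroup of order $N$, let $b\in\ZZ^n$, and let
\[
  \Lambda=\sum_{\tau\in G}\tau^{-b}\,\ev_\tau\in\Ec_N .
\]
The exponents $\alpha\in\ZZ^n$ such that $\tau^\alpha=1$ for all $\tau\in G$ form
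a lattice $G^\perp$ of index $N$. We have $\Lambda(\alpha)=N$ for
$\alpha\in b+G^\perp$, and $\Lambda(\alpha)=0$ elsewhere.

As $b$ varies we obtain $N$ linear forms, and no entry detects two of them. A set
that detects $\Ec_N$ must therefore meet every coset of $G^\perp$, for every
such $G$.}

\subsection{Second example}

We follow one step of Algorithm~\ref{algo} on a single family, with $n=2$, $N=4$
and $e=0$.

\EXAMPLE{Let $Y$ be the family with points $(u,v)$, $(-u,v)$, $(u,w)$, $(-u,w)$
and weights $\lambda,-\lambda,-\lambda,\lambda$, where $v\ne w$. It has dimension
$4$, and
\[
  \Lambda_y(\alpha)=\lambda\,u^{\alpha_1}\bigl(1-(-1)^{\alpha_1}\bigr)
  \bigl(v^{\alpha_2}-w^{\alpha_2}\bigr).
\]
Its classes are $\{1,2\}$ and $\{3,4\}$. An exponent is visible on $Y$ exactly
when its first coordinate is odd.

The exponent $a=(1,0)$ is visible, but $\Lambda_y(a)=0$ on $Y$ because the two
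classes cancel. We move it to $\alpha=a+2\cdot(0,1)$ and obtain
$\Lambda_y(\alpha)=2\lambda u(v^2-w^2)$.

The family that remains is given by $w=-v$. It has dimension $3$ and a single
class. An exponent is now visible only when both of its coordinates are odd, so
the dimension and the set of visible exponents have decreased together.}

\section{Conclusions and future work}

For large order and linear forms without zero coefficients, the number of fixed
entries needed to determine every decomposition with at most $r$ terms equals the
number of parameters, up to logarithmic factors. The proof has three steps:
(i) separate the torsion points by a Galois conjugation and sample them at
random; (ii) move the sampled exponents so that different classes no longer
cancel; (iii) bound the dimension of a family by its number of visible exponents.

Whether a given finite set detects $\Ec_N^e$ is decidable by elimination. So a
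set of the stated size and a value of $d_0(n,r)$ can be computed in principle,
and the decomposition can then be obtained by solving a polynomial system. We
make no claim of efficiency for either task.

Three questions remain open. Does a nearly linear number of entries suffice when
the order is polynomial in $n$ and $r$? Can the logarithmic factors be removed?
Is there a set of nearly linear size from which the decomposition can be computed
by linear algebra, as in \cite{BCMT}?

\appendix

\section{Tensors of polynomial order}

If we accept a quadratic dependence on $r$, the exponents can be taken small. We
use two known results.

\begin{itemize}
\item \emph{Zero patterns} \cite{RBG}. Given $k$ polynomials of degree at most
$\Delta$ in $v$ variables, the set of those that vanish at a point takes at most
$\binom{k\Delta+v}{v}\le(k\Delta+1)^v$ values as the point varies.

\item \emph{The $\varepsilon$-net theorem} \cite{HW,BEHW}. Consider a collection
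of subsets of a finite probability space, with at most $\Pi(k)$ distinct traces
on any $k$ points. Draw $s\ge8/\varepsilon$ independent points. The probability
that they all miss some member of measure greater than $\varepsilon$ is at most
$2\,\Pi(2s)\,2^{-\varepsilon s/2}$.
\end{itemize}

\begin{theorem}\label{th:poly}
For all $n\ge1$ and $r\ge2$, there is a set of $O(nr^2\log(nr))$ positions that
is $r$-determining in every order $d>4nr$.
\end{theorem}
\begin{proof}
Let $N=2r$ and $Q'=\{0,\dots,2N-1\}^n$. We first show that a nonzero
$\Lambda\in\Ec_N$ is nonzero on more than a fraction $1/(2N)$ of $Q'$.

Let $B$ be a staircase of standard monomials for the points of $\Lambda$, so that
$|B|\le N$. Let $b_l$ be the largest $l$-th coordinate of an element of $B$.
Counting the elements of $B$ on the axes gives $\sum_lb_l\le N-1$. For
$\gamma\in\NN^n$, the form $\alpha\mapsto\Lambda(\gamma+\alpha)$ is a nonzero
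combination of the same evaluations. Hence $\Lambda$ is nonzero somewhere on
$\gamma+B$. The number of these translates contained in $Q'$ is
\[
  \prod_l(2N-b_l)\ge|Q'|\Bigl(1-\sum_l\frac{b_l}{2N}\Bigr)>\frac{|Q'|}2 .
\]
Each exponent lies in at most $N$ translates, and the claim follows.

For $\alpha\in Q'$, the expression $\sum_{i=1}^N\lambda_i\zeta_i^\alpha$ is a
polynomial of degree at most $2nN$ in the $(n+1)N$ variables
$\lambda_i,\zeta_{i,l}$. So the supports in $Q'$ of the elements of $\Ec_N$ have
at most $(2nNk+1)^{(n+1)N}$ traces on any $k$ points. For $s\ge16N$, the
probability that $s$ independent uniform points of $Q'$ fail to detect $\Ec_N$ is
therefore at most
\[
  2\,(4nNs+1)^{(n+1)N}\,2^{-s/(4N)} .
\]
This is less than $1$ for $s=\lceil CnN^2\log(nN)\rceil$, where $C$ is a large
absolute constant. The exponents in $Q'$ satisfy $n+|\alpha|\le2nN=4nr$, and we
conclude by Proposition~\ref{prop:dual}.
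\end{proof}

\end{document}
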